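# A short proof of the asymptotic optimality of model averaging for linear models with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract**
Wei, Wang and Liu (2021) showed that a weighted $C_p$ model average for linear regression with responses missing at random attains the smallest squared error asymptotically. This paper gives a short proof of their theorem, based on a single projection of the noise. The proof assumes a correctly specified regular model for the selection probability, a bounded regression function, leverages of order $n^{-1/2}$, a pooled design of rank $O(n^{1/2})$, and a minimal risk of larger order than $n^{1/2}$. All of these are among the original assumptions. The original restriction on the number of candidate models is not needed, a constant finite error variance suffices, and a convergence rate is obtained.

**Keywords** Missing at random · Model averaging · Asymptotic optimality · Orthogonal projection

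## 1 Introduction

When several regression models are plausible, one can combine their fitted values instead of choosing among them. A rule for setting the weights is called asymptotically optimal if the ratio of its loss to the loss of the best weights tends to one. Hansen (2007) proved this property for the Mallows criterion with nested models and discrete weights. Wan et al. (2010) treated non-nested models and continuous weights, and Liu and Okui (2013) allowed for heteroscedastic errors.

Incomplete data call for separate methods, of which Schomaker et al. (2010), Zhang (2013) and Sun et al. (2014) are early examples. For responses missing at random (MAR), Wei, Wang and Liu (2021), hereafter WWL, divided each observed response by its estimated selection probability and applied the criterion of Liu and Okui (2013). Their main theorem is that the resulting estimator is asymptotically optimal. Their proof reduces the claim, through an argument of Wan et al. (2010), to seven statements of uniform convergence over the weights. Four of these are then taken from the proof of Theorem 2.2 of Liu and Okui (2013). As far as we know, this is the only published proof of the theorem.

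Other analyses of the Mallows criterion are available for complete data with a common error variance. Zhang (2021) obtained optimality under fourth moments when the squared number of models is negligible relative to the minimal risk. Oracle inequalities were proved by Bellec (2018) for Gaussian errors, by Peng (2025) under fourth moments, and by Peng (2026) for sub-Gaussian errors, the last by chaining. The bounds in these works depend on the number of models, and they do not cover estimated selection probabilities.

The proof in this article starts from the fact that all model averages lie in one linear space, the span of the covariates in use. Under the conditions of WWL, the squared length of the noise projected on this space is $O_p(n^{1/2})$. So is the whole penalty, while the minimal risk is of larger order. One application of the Cauchy–Schwarz inequality then gives the theorem. We need not show that the penalty estimates anything, that the loss is uniformly close to the risk, or that a quadratic form concentrates. The only result we quote is Wald's consistency theorem.

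The tools are classical. Projecting the noise on a span is the usual way to analyze least squares in linear aggregation; see Bunea et al. (2007) and Rigollet (2012). In model averaging, Zhang et al. (2016) used a similar lower bound on the optimal loss, and Zhu et al. (2023) obtained guarantees from conditions on the dimension and the optimal risk. Our lemma on the selection probabilities is an elementary case of the Hellinger affinity method of Le Cam (1973) and Wong and Shen (1995). The contribution here is to show that these tools suffice for the theorem of WWL.

Section 2 recalls the model and the estimator. Section 3 gives the conditions and the theorem, and Sect. 4 discusses the scope of the argument. The complete proof is in the Appendix.

## 2 Model framework and estimation procedure

### 2.1 Model framework

The setting is that of WWL. The triples $(\mathrm X_i,Y_i,\delta_i)$, $1\le i\le n$, are independent copies of $(\mathrm X,Y,\delta)$, and

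$$
Y_i=\mu_i+e_i,\qquad \mu_i=E(Y_i\mid \mathrm X_i),\qquad \operatorname{Var}(e_i\mid \mathrm X_i)=\sigma^2<\infty. \tag{1}
$$

The covariates are always recorded, and $Y_i$ is recorded when $\delta_i=1$. The MAR assumption is

$$
P(\delta=1\mid Y,\mathrm X)=P(\delta=1\mid \mathrm X)=\pi(\mathrm X), \tag{2}
$$

with $\pi$ bounded away from zero. We write $\boldsymbol X$ for the collection of all covariates in the sample and $\mu=(\mu_1,\dots,\mu_n)^\top$ for the target.

There are $M_n$ candidate linear models. Let $\mathbf P_{(m)}$ be the orthogonal projection on the column space of the design matrix of model $m$. Let $\mathbf P_u$ be the orthogonal projection on the span of all columns used by at least one model, and let $k_u$ be its rank. Put

$$
\mathbf P(\omega)=\sum_{m=1}^{M_n}\omega_m\mathbf P_{(m)},\qquad 
\omega\in\mathscr H_n=\Big\{\omega\in[0,1]^{M_n}:\sum_{m=1}^{M_n}\omega_m=1\Big\}.
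$$

### 2.2 Estimation procedure

The selection probability follows a parametric model $\tilde\pi(\mathrm X;\alpha)$, $\alpha\in\Theta_\alpha\subset\mathbb R^q$. As in WWL (see their Sect. 6), the model is correctly specified, so that $\pi(\mathrm X)=\tilde\pi(\mathrm X;\alpha_0)$. Let $\hat\alpha_n$ be the maximum likelihood estimator based on the pairs $(\mathrm X_i,\delta_i)$. Write $\pi_i=\pi(\mathrm X_i)$ and $\hat\pi_i=\tilde\pi(\mathrm X_i;\hat\alpha_n)$, and let $Z_\pi$ and $Z_{\hat\pi}$ be the vectors with entries $\delta_iY_i/\pi_i$ and $\delta_iY_i/\hat\pi_i$.

The model average and the preliminary residuals are

$$
\hat\mu_{\hat\pi}(\omega)=\mathbf P(\omega)Z_{\hat\pi},\qquad 
\hat e_{\hat\pi}=\sqrt{\frac{n}{n-k_u}}\,(\mathbf I_n-\mathbf P_u)Z_{\hat\pi}.
$$

The weight vector $\hat\omega_c$ minimizes over $\mathscr H_n$ the criterion

$$
C_{\hat\pi}(\omega)=\|Z_{\hat\pi}-\hat\mu_{\hat\pi}(\omega)\|^2+b(\omega),\qquad 
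b(\omega)=2\sum_{i=1}^n\hat e_{\hat\pi,i}^2\,\mathbf P_{ii}(\omega), \tag{3}
$$

where $\mathbf P_{ii}(\omega)$ is the $i$th diagonal entry of $\mathbf P(\omega)$.

## 3 Theoretical properties

Define

$$
L_{\hat\pi}(\omega)=\|\mu-\hat\mu_{\hat\pi}(\omega)\|^2,\qquad 
R_\pi(\omega)=E\{\|\mu-\mathbf P(\omega)Z_\pi\|^2\mid\boldsymbol X\},\qquad 
\xi_\pi=\inf_{\omega\in\mathscr H_n}R_\pi(\omega).
$$

Let $\ell(\alpha)=E[\delta\log\tilde\pi(\mathrm X;\alpha)+(1-\delta)\log\{1-\tilde\pi(\mathrm X;\alpha)\}]$, and let $\omega_m^0$ be the $m$th vertex of $\mathscr H_n$. We keep the numbering of the conditions in WWL and split their first two conditions into parts.

**(C1)** (a) The set $\Theta_\alpha$ is compact, and $\alpha_0$ is an interior point and the only maximizer of $\ell$. The function $\tilde\pi$ is bounded away from zero and continuously differentiable in $\alpha$. Uniformly over $\alpha$ in a neighborhood of $\alpha_0$, $\max_{i\le n}\|\partial\tilde\pi(\mathrm X_i;\alpha)/\partial\alpha\|=O_p(1)$.

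(b) The function $\tilde\pi$ has continuous second derivatives in $\alpha$, and may be differentiated twice under the integral sign. The second moment matrix of its gradient at $\alpha_0$ is positive definite.

**(C2)** (a) $\max_{i\le n}|\mu_i|\le C_\mu$ a.s. for a constant $C_\mu$.

(b) $\max_{i\le n}E(e_i^{4G}\mid\mathrm X_i)\le C_e$ a.s. for a constant $C_e$ and an integer $G\ge1$.

**(C3)** $M_n\xi_\pi^{-2G}\sum_{m=1}^{M_n}\{R_\pi(\omega_m^0)\}^G\to0$ a.s.

**(C4)** $\max_{m\le M_n}\max_{i\le n}\mathbf P_{(m),ii}=O(n^{-1/2})$ a.s.

**(C5)** $k_u^2/n=O(1)$ a.s.

**(C6)** $n\xi_\pi^{-2}\to0$ in probability.

**Theorem 1** *In the framework of Sect. 2, suppose that (C1)(a), (C2)(a) and (C4)–(C6) hold. Then*

$$
\frac{L_{\hat\pi}(\hat\omega_c)}{\inf_{\omega\in\mathscr H_n}L_{\hat\pi}(\omega)}=1+O_p\big(n^{1/4}\xi_\pi^{-1/2}\big). \tag{4}
$$

*In particular, the ratio converges to $1$ in probability.*

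Theorem 1 of WWL is the last assertion under all of (C1)–(C6), so it is a special case.

**Remark 1** The uniformity in (C1)(a) is the sense in which WWL use their gradient bound. Their proof applies it at random points between $\hat\alpha_n$ and $\alpha_0$ that vary with $i$.

**Remark 2** Conditions (C1)(b), (C2)(b) and (C3) are not used. The left side of (C3) is at least $M_n^2\xi_\pi^{-G}$, and $\xi_\pi=O(n)$ by (9) below. Hence (C3) forces $M_n=o(n^{G/2})$. Theorem 1 has no such restriction, and the candidates may be all subsets of the covariates in use, provided that (C4)–(C6) hold.

**Remark 3** WWL take the $\sqrt n$-consistency of $\hat\alpha_n$ from standard likelihood theory. If this is granted, Lemma 1 in the Appendix follows at once from the mean value theorem and the gradient bound. We prove the lemma directly because (C1) allows $\tilde\pi$ to approach one, in which case the usual moment conditions on the score would need separate checking.

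## 4 Discussion

The proof uses only two properties of the penalty in (3): it is nonnegative, and it is uniformly $O_p(n^{1/2})$. Theorem 1 therefore holds for every penalty with these properties, including zero. Under (C4)–(C6), first-order optimality does not distinguish the criterion (3) from an unpenalized fit of the weights. Support for the particular penalty has to come from finer comparisons, such as the simulations in WWL.

The argument depends on $k_u$ being negligible relative to $\xi_\pi$, which (C5) and (C6) guarantee. It does not cover problems in which $k_u$ is comparable to $\xi_\pi$ or larger, and so it does not replace the complete-data results cited in Sect. 1. Like the original theorem, it also requires a correctly specified selection model.

## Appendix

Let $c_0>0$ be a lower bound for $\tilde\pi$, and hence for all $\pi_i$ and $\hat\pi_i$. We repeatedly use the conditional form of Markov's inequality: a nonnegative variable is $O_p(a_n)$ if its conditional mean is $O_p(a_n)$.

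We also use the following case of the theorem of Wald (1949); see van der Vaart (1998, Theorem 5.14). Let $W_1,W_2,\dots$ be independent and identically distributed. Let $g_\alpha(w)\in[-\infty,0]$ be measurable in $w$ and continuous in $\alpha$ on a compact subset of $\mathbb R^q$. If $Eg_\alpha(W_1)$ has a unique maximizer $\alpha_0$ and is finite there, then maximizers of $\sum_{i\le n}g_\alpha(W_i)$ converge to $\alpha_0$ in probability.

**Lemma 1** *Under (C1)(a), $\sum_{i=1}^n(\hat\pi_i-\pi_i)^2=O_p(\log n)$.*

**Proof of Lemma 1** Let $p(\alpha)$ be the vector with entries $p_i(\alpha)=\tilde\pi(\mathrm X_i;\alpha)$, and let $f_i(\alpha)=\delta_ip_i(\alpha)+(1-\delta_i)\{1-p_i(\alpha)\}$ be the $i$th likelihood factor. Wald's theorem applies to $\log f_i(\alpha)$, since $\ell(\alpha_0)\ge-\log2$. Thus $\hat\alpha_n$ is consistent.

Fix a small closed ball $U$ centered at $\alpha_0$, and a nonrandom $n^{-3}$-net $N\subset U$ with $O(n^{3q})$ points. With probability tending to one, $\hat\alpha_n\in U$ and the gradients of all the $p_i$ have norm at most $n$ on $U$. On this event, a point $\hat\beta\in N$ nearest to $\hat\alpha_n$ satisfies $\max_i|p_i(\hat\alpha_n)-p_i(\hat\beta)|\le n^{-2}$. Since $\hat\alpha_n$ maximizes the likelihood, it follows that

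$$
\|p(\hat\alpha_n)-p(\hat\beta)\|\le1,\qquad T(\hat\beta)\ge1,\qquad\text{where}\quad 
T(\beta)=\prod_{i=1}^n\frac{\sqrt{f_i(\beta)}+n^{-1}}{\sqrt{f_i(\alpha_0)}}. \tag{5}
$$

For fixed $\beta$, the factors of $T(\beta)$ are independent given $\boldsymbol X$. With $s=p_i(\beta)$ and $t=\pi_i$, the conditional mean of the $i$th factor is at most

$$
\sqrt{st}+\sqrt{(1-s)(1-t)}+\frac2n\le1-\frac{(\sqrt s-\sqrt t)^2}{2}+\frac2n\le\exp\Big\{\frac2n-\frac{(s-t)^2}{8}\Big\}.
$$

Consequently,

$$
S=\sum_{\beta\in N}T(\beta)\exp\{\|p(\beta)-p(\alpha_0)\|^2/8\}
$$

has mean at most $e^2|N|$, and so $S=O_p(n^{3q})$. On the event above, (5) gives $\|p(\hat\alpha_n)-p(\alpha_0)\|\le1+(8\log S)^{1/2}$, which proves the lemma. □

**Proof of Theorem 1** Each $\mathbf P_{(m)}$ projects on a subspace of the range of $\mathbf P_u$. Hence, for all $\omega\in\mathscr H_n$ and $v\in\mathbb R^n$,

$$
\mathbf P(\omega)=\mathbf P_u\mathbf P(\omega)=\mathbf P(\omega)\mathbf P_u,\qquad \|\mathbf P(\omega)v\|\le\|\mathbf P_uv\|. \tag{6}
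$$

Put

$$
\varepsilon=Z_{\hat\pi}-\mu,\qquad r=\|\mathbf P_u\varepsilon\|,\qquad B=\max_{\omega\in\mathscr H_n} b(\omega).
$$

Let $\omega^*$ minimize $L_{\hat\pi}$ over $\mathscr H_n$, and write $L^*=L_{\hat\pi}(\omega^*)$ and $\hat L=L_{\hat\pi}(\hat\omega_c)$.

*Step 1: a deterministic inequality.* Expanding the square in (3) gives

$$
C_{\hat\pi}(\omega)=\|\varepsilon\|^2+L_{\hat\pi}(\omega)+2\varepsilon^\top\{\mu-\hat\mu_{\hat\pi}(\omega)\}+b(\omega).
$$

Let $v=\hat\mu_{\hat\pi}(\hat\omega_c)-\hat\mu_{\hat\pi}(\omega^*)$. Then $v=\mathbf P_uv$ by (6), and $\|v\|\le\hat L^{1/2}+(L^*)^{1/2}\le2\hat L^{1/2}$. Since $C_{\hat\pi}(\hat\omega_c)\le C_{\hat\pi}(\omega^*)$ and $0\le b\le B$,

$$
0\le\hat L-L^*\le2(\mathbf P_u\varepsilon)^\top v+B\le4r\hat L^{1/2}+B. \tag{7}
$$

*Step 2: both $r^2$ and $B$ are $O_p(n^{1/2})$.* Let $e_\pi=Z_\pi-\mu$. By (1) and (2), its entries are independent and centered given $\boldsymbol X$, with variances at most $K=(C_\mu^2+\sigma^2)/c_0$. Therefore

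$$
E(\|\mathbf P_ue_\pi\|^2\mid\boldsymbol X)\le K\operatorname{tr}\mathbf P_u=Kk_u. \tag{8}
$$

Each $\hat\pi_i$ is a function of $\boldsymbol X$ and $\delta_1,\dots,\delta_n$. By (2), the conditional mean of $Y_i^2$ given these variables is $\mu_i^2+\sigma^2\le K$. Hence Lemma 1 yields

$$
E(\|Z_{\hat\pi}-Z_\pi\|^2\mid\boldsymbol X,\delta_1,\dots,\delta_n)\le Kc_0^{-4}\sum_{i=1}^n(\hat\pi_i-\pi_i)^2=O_p(\log n).
$$

Together with (8) and (C5), this gives $r\le\|\mathbf P_ue_\pi\|+\|Z_{\hat\pi}-Z_\pi\|=O_p(n^{1/4})$.

For the penalty, $\|(\mathbf I_n-\mathbf P_u)Z_{\hat\pi}\|^2\le c_0^{-2}\sum_iY_i^2=O_p(n)$. So, by (C4) and (C5),

$$
B\le2\max_{m,i}\mathbf P_{(m),ii}\cdot\frac{n}{n-k_u}\cdot O_p(n)=O_p(n^{1/2}).
$$

*Step 3: the minimal loss is large.* For every $\omega$, (6) and (8) give

$$
\xi_\pi\le\|\mu-\mathbf P(\omega)\mu\|^2+E\{\|\mathbf P(\omega)e_\pi\|^2\mid\boldsymbol X\}\le\|\mu-\mathbf P(\omega)\mu\|^2+Kk_u. \tag{9}
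$$

Also $\mu-\mathbf P(\omega)\mu=\mu-\hat\mu_{\hat\pi}(\omega)+\mathbf P(\omega)\varepsilon$, which by (6) has norm at most $L_{\hat\pi}(\omega)^{1/2}+r$. Minimizing over $\omega$, we obtain

$$
\xi_\pi\le2L^*+2r^2+Kk_u=2L^*+O_p(n^{1/2}).
$$

By (C6), therefore, $\hat L\ge L^*\ge\xi_\pi/3>0$ with probability tending to one. On that event, dividing (7) by $\hat L$ gives

$$
0\le1-\frac{L^*}{\hat L}\le\frac{4\sqrt3\,r}{\xi_\pi^{1/2}}+\frac{3B}{\xi_\pi}=O_p\big(n^{1/4}\xi_\pi^{-1/2}\big).
$$

The right side is $o_p(1)$ by (C6), and (4) follows. □

## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, *46*(1), 30–59.

Bunea, F., Tsybakov, A. B., Wegkamp, M. H. (2007). Aggregation for Gaussian regression. *The Annals of Statistics*, *35*(4), 1674–1697.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, *75*(4), 1175–1189.

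Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, *1*(1), 38–53.

Liu, Q., Okui, R. (2013). Heteroscedasticity-robust Cp model averaging. *The Econometrics Journal*, *16*(3), 463–472.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rigollet, P. (2012). Kullback–Leibler aggregation and misspecified generalized linear models. *The Annals of Statistics*, *40*(2), 639–665.

Schomaker, M., Wan, A. T., Heumann, C. (2010). Frequentist model averaging with missing observations. *Computational Statistics and Data Analysis*, *54*(12), 3336–3347.

Sun, Z., Su, Z., Ma, J. (2014). Focused vector information criterion model selection and model averaging regression with missing response. *Metrika*, *77*(3), 415–432.

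van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, *20*(4), 595–601.

Wan, A. T., Zhang, X., Zou, G. (2010). Least squares model averaging by Mallows criterion. *Journal of Econometrics*, *156*(2), 277–283.

Wei, Y., Wang, Q., Liu, W. (2021). Model averaging for linear models with responses missing at random. *Annals of the Institute of Statistical Mathematics*, *73*, 535–553.

Wong, W. H., Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, *23*(2), 339–362.

Zhang, X. (2013). Model averaging with covariates that are missing completely at random. *Economics Letters*, *121*(3), 360–363.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory*, *37*(2), 388–407.

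Zhang, X., Yu, D., Zou, G., Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association*, *111*(516), 1775–1790.

Zhu, R., Wang, H., Zhang, X., Liang, H. (2023). A scalable frequentist model averaging method. *Journal of Business and Economic Statistics*, *41*(4), 1228–1237.
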